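# The Cost of Stochastic Greedy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic greedy algorithm builds a convex combination one atom at a time, and finds each atom by solving a problem posed on a batch of examples. Ye and Bartlett (2017) measured its cost by the sum of the batch sizes, and asked for faster algorithms and for lower bounds. We determine the optimal cost of learning a convex combination of $N\ge\mathrm{poly}(1/\epsilon)$ atoms to error $\epsilon$, up to constant factors, for every non-affine convex Lipschitz loss of the residual. It is $\Theta(\epsilon^{-3}\ln N)$ for smooth losses and $\Theta(\epsilon^{-4}\ln N)$ for losses with a kink. The lower bounds allow any rule for scoring atoms and any adaptive selection, weighting and reuse of examples. Thus no sampling scheme improves on the full-batch algorithm in the worst case. For least squares, if the optimal mixture has variance at most $V$, we show that the optimal cost is $\Theta((1+V/\epsilon)^2\epsilon^{-1}\ln N)$. A stochastic Jones algorithm attains it, while Frank-Wolfe steps cost $\Omega(\epsilon^{-3}\ln N)$ even when $V=0$.

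## 1 Introduction

We study the problem
$$\min_{w\in W} f(w),\qquad f(w)=\mathbb E f_z(w),$$
where each $f_z$ is convex and $W$ is the convex hull of a set $S$ of atoms. When the atoms are trees or neural units, there are too many to list, and $S$ is searched by a routine that fits one atom to a batch of examples. Let $\tilde f_k$ be the average loss on a batch of size $b_k$. The stochastic forms of the algorithms of Jones (1992) and of Frank and Wolfe (1956) (FW) select, respectively,
$$d_k\in\arg\min_{d\in S}\tilde f_k\big((1-\eta_k)w_k+\eta_kd\big),\qquad d_k\in\arg\min_{d\in S}\nabla\tilde f_k(w_k)^\top d,$$
and then move $w_k$ towards $d_k$. Stochastic gradient boosting (Friedman, 2002) works in the same way.

Ye and Bartlett (2017) showed that both algorithms can fail when $b_k=1$. They charged $b_k$ for the $k$-th step, and gave a stochastic Jones algorithm of total cost $O(\epsilon^{-4})$ for smooth losses. They asked whether this can be improved and whether Jones' algorithm is faster under further assumptions. They also suggested that nonsmooth losses are harder, and called for lower bounds.

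For smooth losses and $N$ atoms, two obstacles are known. One needs about $\epsilon^{-2}\ln N$ examples (Tsybakov, 2003) and about $\epsilon^{-1}$ steps (Jaggi, 2013; Lan, 2013). These give a lower bound equal to their sum, while the full-batch algorithm pays their product. For mirror descent, stochastic approximation removes the product, since a single pass over the examples is enough (Juditsky and Nemirovski, 2000). The question is whether any form of sampling does the same for greedy algorithms.

We first show that none does. We allow an algorithm to inspect an arbitrarily large pool of labels, to evaluate the atoms it has found for free, and to optimize any score exactly on any subset of the pool. It still has to make as many full-size steps as the full-batch algorithm, up to constants. This determines the optimal cost in terms of the modulus of smoothness of the loss, and proves that nonsmooth losses are harder by a factor of order $1/\epsilon$.

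We then consider least squares. We give a stochastic Jones algorithm whose cost falls with the variance of the optimal mixture, and prove it optimal for every value of that variance. FW steps cannot obtain this gain. Finally, we give tight lower bounds for boosting and for the Euclidean setting of Ye and Bartlett.

Minibatch FW has cost $O(\epsilon^{-3})$ for smooth losses (Hazan and Luo, 2016). Sliding and variance reduction need only $O(\epsilon^{-2})$ stochastic gradients (Lan and Zhou, 2016; Yurtsever et al., 2019). That count charges for a gradient once, however many linear problems it later enters, so it does not bound the cost studied here. Boosting systems try to reduce this cost by importance sampling (Ke et al., 2017). Hazan and Koren (2016) prove lower bounds for optimization oracles in online learning.

The closest lower bounds are those of Shamir (2014) and Braverman et al. (2016) for detecting biased coordinates. They allow arbitrary messages, but rely on the batches being fresh or forming a fixed partition. Our batches are adaptive and may overlap arbitrarily. Independent weak predictors appear in the lower bound of Freund (1995) on boosting rounds, and random decoy hypotheses in that of Karbasi and Larsen (2024) on parallel boosting. We use both ingredients.

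## 2 Greedy Optimization from Samples

An example is a pair $z=(x,y)\in[-1,1]^N\times\mathbb R$, where $x_j$ is the prediction of atom $j$. We identify $S$ with the standard basis $\{e_1,\dots,e_N\}$, so that $W$ is the simplex. We write $w(A)=\sum_{j\in A}w_j$. A *greedy algorithm* is any randomized procedure of the following form.

> **Algorithm 1: General Stochastic Greedy Algorithm**
>
> Choose $n$. A pool of i.i.d. examples $(x_i,y_i)$, $i\in[n]$, is drawn from an unknown distribution. Observe all the labels.
>
> For $k=1,2,\dots$
>
> 1. Using everything observed so far, choose a batch $I_k\subseteq[n]$ and a score $s_k:[N]\times\mathbb R^{I_k}\to\mathbb R$.
> 2. Receive the smallest index $j_k$ that minimizes $s_k\big(j,(x_{ij})_{i\in I_k}\big)$.
> 3. Observe the whole column $(x_{ij_k})_{i\in[n]}$.
>
> Stop and output any $w\in W$.

Step $k$ has *size* $|I_k|$ and *cost* $\max(1,|I_k|)$. Everything else is free. The cost of an algorithm is the largest total cost of a run. It has *error* $\epsilon$ if $\mathbb Ef(w)-\min_Wf\le\epsilon$ for every distribution under consideration.

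A Jones step has this form, even with a line search or a refit of all weights inside the score. We call a step *linear* if $s_k(j,v)=\sum_{i\in I_k}a_iv_i$ for some real weights $a_i$. FW steps are linear, including those with momentum, importance sampling or variance reduction. Because a score may depend on $j$, an algorithm can also add a regularizer, exclude atoms, or request a named atom at cost 1. Exact minimization is a special case of approximate minimization, so our lower bounds also apply to approximate algorithms.

### 2.1 Assumptions

In this section $f_z(w)=\phi(w^\top x-y)$ and $\mathbb E|y|<\infty$, where $\phi:\mathbb R\to\mathbb R$ is convex, 1-Lipschitz and not affine. For $t\ge0$, define
$$\psi_u(t)=\frac{\phi(u+t)+\phi(u-t)}2-\phi(u),\qquad \rho(t)=\sup_{u\in\mathbb R}\psi_u(t).$$
These functions are convex and nondecreasing, and vanish at 0. The modulus of smoothness $\rho$ satisfies $0<\rho(t)\le t$ for $t>0$. Hence there is a unique $\tau=\tau(\epsilon)$ with
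$$\rho(\tau)=\epsilon.$$
We have $\tau\ge\epsilon$, and $\tau\to0$ as $\epsilon\to0$.

If $\phi$ has a point of nondifferentiability, then $\tau=\Theta(\epsilon)$. If $\phi'$ is Lipschitz, then $\rho(t)=O(t^2)$. Since $\rho(2t)\le4\rho(t)$ always holds, this gives $\tau=\Theta(\sqrt\epsilon)$.

### 2.2 The Optimal Cost

**Theorem 1.** *There are $c,\epsilon_0>0$, depending only on $\phi$, such that the following hold for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-40}$.*

*(a) Error $\epsilon$ can be attained by $O(\tau^{-2})$ Jones or FW steps on a smoothed loss, all using the same batch of $O(\epsilon^{-2}\ln N)$ examples.*

*(b) Every greedy algorithm with error $\epsilon$ and at most $N^{1/8}$ steps makes, on some run, at least $c\tau^{-2}$ steps of size greater than $c\epsilon^{-2}\ln N$.*

*Consequently, the least cost of a greedy algorithm with error $\epsilon$ is*
$$\Theta\!\left(\frac{\ln N}{\epsilon^2\,\tau(\epsilon)^2}\right).$$

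The cost is $\Theta(\epsilon^{-3}\ln N)$ for the Huber loss, and $\Theta(\epsilon^{-4}\ln N)$ for the absolute and quantile losses. We have not optimized the exponent 40. Some polynomial lower bound on $N$ is needed, because all the atoms can be requested at cost $N$.

Part (a) combines standard tools, and its proof is in the supplementary material. For part (b), we hide a few useful atoms among many useless ones.

Call a distribution of $(y,\xi)\in\mathbb R\times\{\pm1\}^m$ *$\beta$-weak* if, for every $r\in[m]$,
$$\big|\mathbb E[\xi_r\mid y,(\xi_t)_{t\ne r}]\big|\le\beta\quad\text{almost surely}.$$
Given such a distribution and an amplitude $a\in(0,1]$, we build a *planted instance*. Draw a uniformly random injection $\pi:[m]\to[N]$, which is shared by all examples. In each example, put $x_{\pi(r)}=a\xi_r$, and let the other coordinates be independent and uniform on $\{\pm a\}$. The atoms in $A=\pi([m])$ are *planted*. A step is *large* if its size exceeds
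$$b=\frac{\ln N}{4\beta^2},$$
and *small* otherwise. Let $B$ be the set of atoms returned by large steps.

The next lemma shows that small steps almost never find a planted atom, however their batches overlap.

**Lemma 1.** *Suppose that $N\ge4$, $m\le N^{1/8}$, and a greedy algorithm makes at most $N^{1/8}$ steps on a planted instance. Then the expected number of returned atoms in $A\setminus B$ is at most $4N^{-1/16}$, and the output satisfies*
$$\mathbb E\,w(A\setminus B)\le4N^{-1/16}.$$

*Proof.* Append a step of size zero that requests an atom drawn from the distribution $w$. There are now at most $T\le2N^{1/8}$ steps. By extending and truncating the algorithm, we may assume that it is defined for all possible answers and always stops within $T$ steps. Let $R$ count the planted atoms that are first returned by a small step. Both quantities in the lemma are at most $\mathbb ER$.

Fix $r\in[m]$, and generate the instance in two stages. First draw $\mathcal G$, which consists of:

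- the algorithm's random bits and all the labels;
- the positions and columns of the other $m-1$ planted atoms;
- an independent uniform column $U_j\in\{\pm a\}^n$ for each of the $N'=N-m+1$ remaining positions.

Then draw $J=\pi(r)$, and replace $U_J$ by the column $X$ of the $r$-th planted atom. Given $\mathcal G$, the index $J$ is uniform over the remaining positions and independent of $X$. The entries of $X/a$ are conditionally independent signs with means in $[-\beta,\beta]$.

For each remaining position $j$, run the algorithm on the data in $\mathcal G$, with $j$ barred from every minimization. Let $I_{jk}$ be the batch at step $k$ of this run. Let $E_{jk}\subseteq\{\pm a\}^n$ be the set of values of column $j$ that would have displaced the winner of that step, taking the tie rule into account. These sets are determined by $\mathcal G$ and do not depend on $U_j$. Membership in $E_{jk}$ depends only on the coordinates in $I_{jk}$.

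Now admit $j$ with a column $v$. By induction on the steps, the run agrees with the barred run until the first $k$ with $v\in E_{jk}$, and at that step it returns $j$. In particular, $j$ is returned if and only if $v\in\bigcup_kE_{jk}$.

Let $q_j$ be the uniform measure of this union. Consider the run on the data in $\mathcal G$ with nothing barred or replaced. Conditionally on all of $\mathcal G$ except $U_j$, it returns $j$ with probability $q_j$. It returns at most $T$ atoms, so
$$\mathbb E\sum_jq_j\le T.\tag{1}$$

Given $\mathcal G$, the law of $X$ restricted to $I_{jk}$ has a density with respect to the uniform law, whose second moment is at most $(1+\beta^2)^{|I_{jk}|}$. If $|I_{jk}|\le b$, the Cauchy-Schwarz inequality therefore gives
$$\Pr(X\in E_{jk}\mid\mathcal G)\le e^{b\beta^2/2}\sqrt{q_j}=N^{1/8}\sqrt{q_j}.$$
Atom $J$ is first returned by a small step only if $X\in E_{Jk}$ for some $k$ with $|I_{Jk}|\le b$. By a union bound, Jensen's inequality and (1), this has probability at most
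$$TN^{1/8}\,\mathbb E\frac1{N'}\sum_j\sqrt{q_j}\le TN^{1/8}\sqrt{T/N'}.$$
Summing over $r$ and using $N'\ge N/2$, we get
$$\mathbb ER\le N^{1/8}\cdot N^{1/8}\cdot(2N^{1/8})^{3/2}\sqrt{2/N}=4N^{-1/16}.\qquad\square$$

*Proof of Theorem 1(b).* We use two types of examples. The first forces the output to use planted atoms, and the second forces it to spread its weight.

Since $\phi$ is convex and not constant, we may assume, after reflecting $\phi$, $x$ and $y$ if necessary, that there are $\kappa>0$ and $u_0$ with
$$\phi(u)-\phi(u')\ge\kappa(u'-u)\qquad\text{for }u\le u'\le u_0+1.$$
Choose $u_1$ with $\psi_{u_1}(\tau)\ge\epsilon/2$, and write $\psi=\psi_{u_1}$. Put $\beta=16\epsilon/\kappa$, $m=\lceil\epsilon^{-2}\rceil$ and $a=1$. For small $\epsilon_0$, we have $\beta\le1$, $m\le N^{1/8}$ and $4N^{-1/16}\le1/4$.

With probability $1/2$, let $y=-u_0$ and let the $\xi_r$ be independent signs with mean $\beta$. Otherwise, let $y=-u_1$ and let the $\xi_r$ be independent uniform signs. Conditioning on the type shows that this distribution is $\beta$-weak.

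Fix $\pi$ and $w\in W$. By Jensen's inequality, the mean loss on the first type is at least
$$\phi\big(u_0+\beta w(A)\big)\ge\phi(u_0+\beta)+\kappa\beta\big(1-w(A)\big).$$
On the second type, $Z=w^\top x$ is symmetric, with $\mathbb EZ^2=\|w\|_2^2$ and $\mathbb EZ^4\le3\|w\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|w\|_2/2$. The mean loss on this type is thus
$$\phi(u_1)+\mathbb E\psi(|Z|)\ge\phi(u_1)+\psi\big(\|w\|_2/2\big).$$
For the uniform weights on $A$, the two mean losses exceed $\phi(u_0+\beta)$ and $\phi(u_1)$ by at most $m^{-1/2}\le\epsilon$, because $\phi$ is 1-Lipschitz. Hence
$$f(w)-\min_Wf\ \ge\ 8\epsilon\big(1-w(A)\big)+\tfrac12\psi\big(\|w\|_2/2\big)-\epsilon.$$

Apply this to the output, and average over $\pi$ and the run. The expectation of the left side is at most $\epsilon$, so
$$\mathbb E\,w(A)\ge\tfrac34,\qquad \psi\big(\mathbb E\|w\|_2/2\big)\le4\epsilon.$$
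By convexity, $\psi(t)\ge\epsilon t/(2\tau)$ for $t\ge\tau$. Therefore $\mathbb E\|w\|_2\le16\tau$.

Let $K$ be the largest number of large steps in any run. Then $w(B)\le\sqrt K\|w\|_2$, and Lemma 1 gives
$$\tfrac34\le\mathbb E\,w(A\setminus B)+\mathbb E\,w(B)\le\tfrac14+16\tau\sqrt K.$$
Thus $K\ge(32\tau)^{-2}$. Each large step has size greater than $\kappa^2\ln N/(1024\epsilon^2)$, which proves (b).

If an algorithm has cost at most $N^{1/8}$, then (b) applies and gives the stated lower bound on its cost. Otherwise its cost exceeds
$$N^{1/8}=N^{1/10}N^{1/40}\ge\frac{\ln N}{40\,\epsilon^4},\tag{2}$$
which is enough because $\tau\ge\epsilon$. $\square$

## 3 Stochastic Greedy Least Squares

In this section $f_z(w)=(w^\top x-y)^2$ and $|y|\le1$. The *variance* of a mixture $u\in W$ is
$$V(u)=\sum_ju_j\,\mathbb E(x_j-u^\top x)^2\in[0,1].$$
This quantity controls the number of steps in the deterministic analysis of Barron (1993); see also Zhang (2003) and the recent preprint arXiv:2612.20602. We show that it also controls the batch size.

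### 3.1 Stochastic Jones' Algorithm with Shrinkage

Algorithm 2 selects an atom for a step of length $2\eta_k$, and then takes half of that step. The unused part of the quadratic term pays for the sampling error. Shrinkage is familiar from boosting (Friedman, 2001). Offsetting noise by a quadratic term is an idea from model selection aggregation (Audibert, 2007; Dai et al., 2012; Liang et al., 2015), which corresponds to $V=0$.

> **Algorithm 2: Stochastic Jones with Shrinkage**
>
> Input $V\in[0,1]$ and $\epsilon\in(0,1]$. Request any atom $w_1$, and set $\delta_1=4$.
>
> For $k=1,2,\dots$, while $\delta_k>\epsilon$:
>
> 1. Set $\eta_k=\delta_k/(2\delta_k+8V)$ and $b_k=\lceil288\ln N/(\eta_k\delta_k)\rceil$.
> 2. Let $\tilde f_k$ be the average loss on $b_k$ fresh examples.
> 3. Find $d_k\in S$ that minimizes $\tilde f_k\big((1-2\eta_k)w_k+2\eta_kd\big)$ to within $\eta_k\delta_k/4$.
> 4. Set $w_{k+1}=(1-\eta_k)w_k+\eta_kd_k$ and $\delta_{k+1}=(1-\eta_k/2)\delta_k$.
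>
> Output the last iterate.

**Theorem 2.** *For $N\ge2$, the output of Algorithm 2 satisfies $\mathbb Ef(w)\le f(u)+\epsilon$ for every $u\in W$ with $V(u)\le V$. Its cost is $O\big((1+V/\epsilon)^2\epsilon^{-1}\ln N\big)$.*

*Proof.* Condition on $w_k$, and drop the subscript from $w_k,\eta_k,\delta_k,b_k$. For $d\in W$, define
$$r=w^\top x-y,\quad\Delta_d=(d-w)^\top x,\quad G_d=2r\Delta_d+2\eta\Delta_d^2,\quad H_d=\mathbb E[G_d-\eta\Delta_d^2].$$
Let $\hat G_d$ be the average of $G_d$ over the batch. Expanding the squares,
$$\tilde f_k\big(w+2\eta(d-w)\big)=\tilde f_k(w)+2\eta\hat G_d,\qquad f\big(w+\eta(d-w)\big)=f(w)+\eta H_d.\tag{3}$$

Since $\eta\le1/2$ and $|r|,|\Delta_d|\le2$, we have $|G_d|\le6|\Delta_d|\le12$. Put $\lambda=\eta/36$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives
$$\mathbb Ee^{-\lambda G_d}\le\exp\big(-\lambda\mathbb EG_d+36\lambda^2\mathbb E\Delta_d^2\big)=e^{-\lambda H_d}.$$
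Hence $\mathbb E\exp\big(\lambda b(H_d-\hat G_d)\big)\le1$. Summing over the atoms and applying Jensen's inequality,
$$\mathbb E\max_{d\in S}(H_d-\hat G_d)\le\frac{\ln N}{\lambda b}\le\frac\delta8.\tag{4}$$

By (3), the selected atom satisfies $\hat G_{d_k}\le\sum_ju_j\hat G_{e_j}+\delta/8$. Also,
$$\sum_ju_j\mathbb EG_{e_j}=2\mathbb E[r\Delta_u]+2\eta\big(\mathbb E\Delta_u^2+V(u)\big)\le f(u)-f(w)+\frac\delta4,$$
because $f(u)-f(w)=2\mathbb E[r\Delta_u]+\mathbb E\Delta_u^2$, $2\eta\le1$ and $2\eta V\le\delta/4$. With (4), this gives $\mathbb EH_{d_k}\le f(u)-f(w)+\delta/2$. Using (3) again,
$$\mathbb Ef(w_{k+1})-f(u)\le(1-\eta_k)\big(\mathbb Ef(w_k)-f(u)\big)+\eta_k\delta_k/2.$$
Since $f\le4$, induction yields $\mathbb Ef(w_k)-f(u)\le\delta_k$ for all $k$.

For the cost, note that $\eta_k\ge1/(2+8V/\epsilon)$ at every step. So for each $i\ge0$, there are $O(1+V/\epsilon)$ steps with $\delta_k\in(2^i\epsilon,2^{i+1}\epsilon]$. Each has size $O\big(2^{-i}(1+V/\epsilon)\epsilon^{-1}\ln N\big)$. Summing over $i$ completes the proof. $\square$

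### 3.2 A Matching Lower Bound

Let $\mathcal P_V$ be the set of distributions for which $\mathbb E[y\mid x]=u^\top x$ for some $u\in W$ with $V(u)\le V$. Algorithm 2 cannot be improved even on these well-specified problems.

**Theorem 3.** *Let $V\in[0,1]$, $\epsilon\le1/16$ and $N\ge\epsilon^{-40}$. Every greedy algorithm with error $\epsilon$ on $\mathcal P_V$ has cost $\Omega\big((1+V/\epsilon)^2\epsilon^{-1}\ln N\big)$.*

*Proof.* By (2), we may assume that there are at most $N^{1/8}$ steps. Let $a\le1/2$. Let $\xi$ be uniform on $\{\pm1\}^m$, and let $y\in\{\pm1\}$ have conditional mean $\frac am\sum_r\xi_r$. By Bayes' rule,
$$\mathbb E[\xi_r\mid y,(\xi_t)_{t\ne r}]=\frac{ya/m}{1+(ya/m)\sum_{t\ne r}\xi_t},$$
so the distribution is $\beta$-weak with $\beta=2a/m$. In the planted instance of amplitude $a$, we have $\mathbb E[y\mid x]=u^\top x$, where $u$ is uniform on $A$ and $V(u)=a^2(1-1/m)$.

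The coordinates of $x$ are independent and centered. With $K$ the largest number of large steps in a run,
$$f(w)-f(u)=a^2\|w-u\|_2^2\ge a^2\sum_{j\in A\setminus B}\Big(\frac1{m^2}-\frac{2w_j}m\Big)\ge\frac{a^2}m\Big(1-\frac Km-2w(A\setminus B)\Big).$$
For $m\le N^{1/8}$, Lemma 1 gives
$$\mathbb E[f(w)-f(u)]\ge\frac{a^2}m\Big(1-\frac Km-8N^{-1/16}\Big).\tag{5}$$

Take $m=\max\{1,\lfloor V/(16\epsilon)\rfloor\}$ and $a^2=4\epsilon m$. Then $a\le1/2$, $V(u)\le V$, and $(1+V/\epsilon)/33\le m\le N^{1/8}$. Since $8N^{-1/16}\le1/4$, inequality (5) forces $K\ge m/2$. Each large step has size greater than $m\ln N/(64\epsilon)$. The cost is therefore at least $m^2\ln N/(128\epsilon)$. $\square$

The counterexamples of Ye and Bartlett concern two particular algorithms with batches of size one. Inequality (5) gives an error floor for every greedy algorithm with bounded batches.

**Corollary 1.** *Let $N\ge2^{64}$ and $\ln N\le b_0\le N^{1/4}$. Suppose that a greedy algorithm makes at most $N^{1/8}$ steps, each of size at most $b_0$. Then its expected error on some distribution in $\mathcal P_1$ is at least $\frac1{24}\sqrt{\ln N/b_0}$.*

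*Proof.* In (5), take $a=1/2$ and $m=\lceil2\sqrt{b_0/\ln N}\rceil$. Then $m\le3\sqrt{b_0/\ln N}\le N^{1/8}$, and no step is large. The right side is at least $1/(8m)$. $\square$

### 3.3 A Separation Result

Ye and Bartlett (2017, Theorem 4) proved that approximate Jones steps and approximate FW steps are equivalent, up to an error proportional to the curvature and the step length. This equivalence does not extend to Theorem 2. On $\mathcal P_0$, Algorithm 2 has cost $O(\epsilon^{-1}\ln N)$. Linear steps lose a factor $1/\epsilon$ in their size, and another in their number.

**Proposition 1.** *Let $\epsilon\le1/16$ and $N\ge\epsilon^{-40}$, and suppose there are $N+1$ atoms. If an algorithm uses only linear steps, outputs a convex combination of the returned atoms, and has error $\epsilon$ on $\mathcal P_0$, then its cost is $\Omega(\epsilon^{-3}\ln N)$.*

*Proof.* Take the instance in Theorem 3 with $V=1$, and append the atom $x_{N+1}=u^\top x$. The new distribution is in $\mathcal P_0$ and has the same optimal value. A linear score of the new atom is the average of the scores of the planted atoms, so $N+1$ is never the smallest minimizer. The algorithm therefore runs exactly as it would without that atom, and the proof of Theorem 3 applies. $\square$

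## 4 Two Further Settings

The proofs for this section are in the supplementary material.

### 4.1 Boosting

A distribution on $\{\pm1\}^N\times\{\pm1\}$ has *margin* $\gamma$ if $y\,u^\top x\ge\gamma$ almost surely for some $u\in W$. Boosting with resampling reaches classification error $\epsilon$ in $O(\gamma^{-2}\ln(1/\epsilon))$ rounds (Freund, 1995), and a batch of $O(\gamma^{-2}\ln N)$ examples suffices in each round. The product is again optimal.

**Theorem 4.** *Let $\gamma\le1/4$, let $\epsilon$ be below a sufficiently small absolute constant, and let $N\ge(\gamma\epsilon)^{-40}$. Consider Algorithm 1 with a pool of size $n\le N$, modified to output any classifier that depends only on the returned coordinates of $x$. If its expected classification error is at most $\epsilon$ on all distributions with margin $\gamma$, then its cost is $\Omega\big(\gamma^{-4}\ln N\ln(1/\epsilon)\big)$.*

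### 4.2 Dimension-Free Euclidean Problems

Theorem 5 of Ye and Bartlett (2017) concerns finite sums of convex functions $f_i$ over a general set of atoms, with bounded Euclidean diameter, gradient norms and curvature. The minibatch FW analysis gives cost $O(\epsilon^{-3})$ there, and their equivalence theorem transfers it to Jones steps. This order is optimal if, as in their algorithms, the search may return any minimizer.

**Proposition 2.** *Consider algorithms that start at a given atom and output a point in the convex hull of that atom and the returned atoms. Suppose that on a batch $I$, the score of a new atom $d$ depends on $d$ only through the values $f_i((1-\eta)w+\eta d)$, for $i\in I$, $\eta\in[0,1]$ and $w$ in the current hull. For each $\epsilon\le1/4$, there are a problem and a tie rule for which error $\epsilon$ requires cost at least $1/(32\epsilon^3)$. The diameter, gradient norms and curvature of this problem are at most 4.*

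## 5 Conclusion

The optimal cost of stochastic greedy learning is the number of atoms needed times the number of examples needed. Sampling cannot lower this product in the worst case, and it is larger for nonsmooth losses than for smooth ones. For least squares, Jones steps reduce both factors when the optimal mixture has small variance.

Our lower bounds concern algorithms that reach the atoms through a search routine and pay for each batch. They do not apply to methods that keep a running score for every atom, which is possible when $S$ can be listed. Two questions remain. One is the optimal cost for atoms of fixed VC dimension as $\epsilon\to0$. The other is whether the lower bounds survive when a step may return an arbitrary function of the batch with $O(\ln N)$ bits. Our proof uses the fact that deleting an atom that does not win leaves the answer unchanged.

## Supplementary Material

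*Proof of Theorem 1(a).* We use the following standard rate (Ye and Bartlett, 2017, Theorem 2). Suppose that $g$ is convex and that the second derivative of $\eta\mapsto g((1-\eta)w+\eta d)$ is at most $M$ for all $w\in W$ and $d\in S$. Then $k\ge1$ exact Jones or FW steps, of lengths $2/(i+2)$ for $i=0,\dots,k-1$, minimize $g$ to within $2M/(k+2)$.

Put $t=\tau/4$, so that $\rho(t)\le\epsilon/4$ by convexity. Let $\phi_t$ be the convolution of $\phi$ with the density $(t-|s|)_+/t^2$. Then
$$\phi\le\phi_t\le\phi+\epsilon/4,\qquad\phi_t''(u)=2\psi_u(t)/t^2\le8\epsilon/\tau^2.$$
Take $n=\lceil32\epsilon^{-2}\ln N\rceil$ examples. Let $\hat f$ and $g$ be the empirical risks for $\phi$ and $\phi_t$, respectively. Since $|(d-w)^\top x|\le2$, we can take $M=32\epsilon/\tau^2$. After $\lceil256\tau^{-2}\rceil$ steps on $g$, the iterate satisfies $\hat f(w)\le\min_W\hat f+\epsilon/2$.

Symmetrization, contraction and the maximal inequality for a finite class (Shalev-Shwartz and Ben-David, 2014, Chapter 26) give
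$$\mathbb E\sup_{W}(f-\hat f)\le2\,\mathbb E\max_j\frac1n\sum_i\sigma_ix_{ij}\le2\sqrt{\frac{2\ln N}n}\le\frac\epsilon2,$$
where the $\sigma_i$ are independent uniform signs. Since $\mathbb E\min_W\hat f\le\min_Wf$, the expected error is at most $\epsilon$. $\square$

*Proof of Theorem 4.* By (2), with $\gamma\epsilon$ in place of $\epsilon$, we may assume that there are at most $N^{1/8}$ steps. Put $\beta=2\gamma$, $m=\lfloor N^{1/8}\rfloor$ and $a=1$. Let $y$ be a uniform sign. Given $y$, let the $\xi_r$ be independent signs with mean $\beta y$. This distribution is $\beta$-weak.

By Hoeffding's inequality, the uniform mixture on $A$ has margin below $\gamma$ on an example with probability at most $e^{-m\gamma^2/2}$. Conditioning each example on the opposite event gives a distribution with margin $\gamma$. This changes the joint law of the pool and a test example by at most $(N+1)e^{-m\gamma^2/2}$ in total variation. Since $\gamma\ge N^{-1/40}$ and $N$ is large, that distance is at most $N^{-1/40}\le\epsilon$. Hence the algorithm has error at most $2\epsilon$ on the unconditioned instance.

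Let $K$ be the largest number of large steps in a run. By Lemma 1, with probability at least $1/2$ the classifier uses at most $K$ planted coordinates. The unplanted coordinates are independent of these and of the label. Let $P_+$ and $P_-$ be the laws of $K$ planted coordinates given $y=1$ and $y=-1$. The classification error is then at least
$$\frac12\sum_v\min\{P_+(v),P_-(v)\}\ge\frac14\Big(\sum_v\sqrt{P_+(v)P_-(v)}\Big)^2=\frac14(1-\beta^2)^K.$$
Thus $2\epsilon\ge(1-\beta^2)^K/8$. Since $\beta\le1/2$, this gives $K\ge\ln(1/(16\epsilon))/(2\beta^2)$. Each large step costs more than $\ln N/(4\beta^2)$, and the result follows. $\square$

*Proof of Proposition 2.* Put $\beta=4\epsilon$. Choose integers $m>\epsilon^{-3}+1$ and $n$ such that $1/m+1/(\beta n)<\epsilon$. Let $v_0,v_1,\dots,v_n$ be orthonormal. Give each atom $d$ its own unit vector $p_d$, orthogonal to these and to the vectors of the other atoms. The atoms are:

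- $m$ *good* atoms of the form $\beta v_0+p_d$;
- for each $J\subseteq[n]$ with $|J|\le\beta^{-2}$, $m$ *decoys* of the form $\beta\sum_{i\in J}v_i+p_d$.

Start at a decoy. With $Q$ the projection onto the span of the $p_d$, let
$$f_i(w)=-(v_0+v_i)^\top w+\|Qw\|_2^2,\qquad f=\frac1n\sum_{i=1}^nf_i.$$
Atoms have norm at most $\sqrt2$. On $W$ we have $\|Qw\|_2\le1$ and $\|Q(d-w)\|_2^2\le2$. These give the stated bounds on diameter, gradient norms and curvature.

We may assume that the cost is below $\epsilon^{-3}$, so an unused decoy exists for every $J$. On a batch $I$ with $|I|\le\beta^{-2}$, a new good atom and an unused decoy with $J=I$ give identical values of $f_i((1-\eta)w+\eta d)$ for $i\in I$ and $w$ in the current hull. They therefore have the same score. Resolve such ties in favor of the decoy.

If at most $K$ steps have size greater than $\beta^{-2}$, the output uses at most $K$ good atoms. Suppose that $K\le2/\beta$, and let $t$ be their total weight. Then $\|Qw\|_2^2\ge\beta t^2/2$, and
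$$f(w)\ge-\beta t+\frac{\beta t^2}2-\frac1{\beta n}\ge-\frac\beta2-\frac1{\beta n}.$$
The uniform mixture of the good atoms has value $-\beta+1/m$, so the error exceeds $\epsilon$. Hence $K>2/\beta$, and the cost is at least $2\beta^{-3}=1/(32\epsilon^3)$. $\square$
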